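# Shape and Identifiability of the Binary Ordinal Search Distribution: A Short Proof for Any Number of Categories

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Binary Ordinal Search (BOS) distribution of Biernacki and Jacques describes an ordinal variable with $m$ categories through a position $\mu$ and a precision $\pi$. It moves from the uniform law at $\pi=0$ to a point mass at $\pi=1$, and its peak at $\mu$ sharpens as $\pi$ grows. It decreases strictly on each side of $\mu$ when $0<\pi<1$, and it is identifiable when $\pi>0$. These properties were established by computer algebra for $m\le 8$ and conjectured in general. We prove all of them by hand for every $m\ge2$. They follow from a single inequality between neighbouring categories, which is obtained by elementary inductions once the weight of a wrong comparison is treated as a separate parameter.

**Keywords.** Ordinal data, stochastic binary search, unimodality, identifiability.

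## 1 Introduction

In model-based clustering, each cluster is interpreted through the parameters of its distribution, so one needs to know what these parameters control. For ordinal data, Biernacki and Jacques [1] introduced the BOS distribution. It is the law of the category returned by a binary search for a target $\mu$, when each comparison is reliable only with probability $\pi$. The model has since been used for co-clustering [2] and is implemented in the package ordinalClust [5]. The reading of $\mu$ as a mode and of $\pi$ as a precision rests on the main theoretical result of [1], a list of seven properties (Propositions A.1–A.7 there).

The proof in [1] expands each probability as a polynomial in $\pi$ with a symbolic program. It then subtracts, divides or differentiates these polynomials, and checks inequalities on the coefficients for every target, every category and every $m\le8$. The general case is left as a conjecture. A footnote reports general proofs, which are not given, of the three easiest properties: the two extreme cases and the growth of the probability of $\mu$. We know of no other proof of the remaining four.

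In this work, the case-by-case computation is replaced by one argument valid for every $m\ge 2$. It has three steps.

1. The factor $1-\pi$ attached to a wrong move is replaced by a free parameter $\eta$, which removes all negative coefficients.
2. When the target is the first category, neighbouring categories are compared term by term in a recurrence.
3. Moving the target to any other category can only enlarge the gaps between neighbours on its right.

Conditioning on the first break point and comparing consecutive recurrences are classical devices in the analysis of Quicksort [3, Section 5.2.2]. For the BOS model, the first-step recursion is a rewriting of Equations (7)–(10) of [1]. As we recall it, the unpublished report [4] uses such a recursion to compute the probabilities. The identification of $\mu$ as the unique mode is taken from [1]. No result of these works is assumed below.

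Section 2 presents the model, its weighted version and the theorem, and Section 3 concludes. The complete proof is in Appendix A.

## 2 Univariate model and its properties

### 2.1 The stochastic search

Fix $m\ge2$, $\mu\in\{1,\dots,m\}$ and $\pi\in[0,1]$. An *interval* $e$ is a nonempty set of consecutive categories, and $|e|$ is its number of elements. A break point $y\in e$ cuts $e$ into *parts*, namely the nonempty sets among
$$\{x\in e:x<y\},\qquad \{y\},\qquad \{x\in e:x>y\}.$$
The *correct* part is the one containing $\mu$, or the one nearest to $\mu$ if $\mu\notin e$. One iteration of the search from $e$ has three steps.

**Step 1 (break point).** Draw $y$ uniformly in $e$.

**Step 2 (accuracy).** Declare the comparison perfect with probability $\pi$, and blind otherwise.

**Step 3 (subinterval).** After a perfect comparison, move to the correct part. After a blind one, move to the part $f$ with probability $|f|/|e|$.

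A singleton is reached within $m-1$ iterations and is never left. Let $\mathrm p_e(x)$ be the probability that the search started from $e$ ends at $\{x\}$. The BOS distribution is $\mathrm p(x;\mu,\pi)=\mathrm p_{\{1,\dots,m\}}(x)$.

### 2.2 A weighted version of the model

Conditioning on the first iteration gives
$$\mathrm p_e(x)=\frac1{|e|}\sum_{y\in e}\sum_f\Big((1-\pi)\frac{|f|}{|e|}+\pi\,\mathbb I(f\text{ is correct})\Big)\mathrm p_f(x),\tag{1}$$
where $f$ runs over the parts produced by $y$, and $\mathbb I$ is the indicator function.

Now let $\eta\in[0,1]$ be a second parameter. For every integer $x$, define $F_e(x)$ by $F_{\{y\}}(x)=\mathbb I(x=y)$ and, when $|e|\ge2$, by
$$|e|\,F_e(x)=\sum_{y\in e}\sum_f w(e,y,f)\,F_f(x),\qquad
w(e,y,f)=\begin{cases}1+\pi\,\dfrac{|e|-|f|}{|f|}&\text{if $f$ is correct,}\\[2mm] \eta&\text{otherwise.}\end{cases}\tag{2}$$
In particular $F_e$ vanishes outside $e$. We write $F=F_{\{1,\dots,m\}}$. By (1), the functions $|e|\,\mathrm p_e$ satisfy (2) with $\eta=1-\pi$. Hence
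$$F(x)=m\,\mathrm p(x;\mu,\pi)\quad\text{when }\eta=1-\pi.\tag{3}$$

**Dependence on $\eta$** By (2), each $F_e(x)$ is a polynomial in $(\pi,\eta)$ with nonnegative coefficients. Moreover, a part containing $\mu$ is always correct. Therefore
$$F(x)\text{ is nondecreasing in }\eta,\quad\text{and}\quad F(\mu)\text{ does not depend on }\eta.\tag{4}$$

**Dependence on $\pi$** For a fixed $\eta\in[0,1]$, we write $P\succeq Q$ when $P-Q$ has nonnegative coefficients as a polynomial in $\pi$. Such inequalities can be added, and multiplied by any $R\succeq0$. Every weight in (2) satisfies $w\succeq\eta\succeq0$.

### 2.3 Properties for any number of categories

Items 1 to 7 below correspond, in order, to Propositions A.1 to A.7 of [1]. The case $m=1$, in which there is only one distribution, is left aside.

**Theorem.** *Let $m\ge2$ and $\mu,x,x'\in\{1,\dots,m\}$.*

1. *(Uniformity.) $\mathrm p(x;\mu,0)=1/m$.*
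2. *(Point mass.) $\mathrm p(x;\mu,1)=\mathbb I(x=\mu)$.*
3. *(Mode.) If $\pi>0$ and $x\ne\mu$, then $\mathrm p(\mu;\mu,\pi)>\mathrm p(x;\mu,\pi)$.*
4. *(Absolute growth.) $\mathrm p(\mu;\mu,\pi)$ is strictly increasing in $\pi\in[0,1]$.*
5. *(Relative growth.) If $x\neq\mu$, then $\mathrm p(\mu;\mu,\pi)-\mathrm p(x;\mu,\pi)$ is strictly increasing in $\pi\in[0,1]$.*
6. *(Decrease around $\mu$.) If $0<\pi<1$, and either $\mu\le x<x'$ or $x'<x\le\mu$, then $\mathrm p(x;\mu,\pi)>\mathrm p(x';\mu,\pi)$.*
7. *(Identifiability.) If $\pi>0$ and $\mathrm p(\cdot\,;\mu,\pi)=\mathrm p(\cdot\,;\mu',\pi')$, then $(\mu,\pi)=(\mu',\pi')$.*

## 3 Concluding remarks

The conjecture of [1] holds, so the position and precision parameters keep their meaning on ordinal scales of any length. The proof requires no expansion of the BOS polynomials and no machine computation. Item 7 concerns a single BOS distribution, as it does in [1]. The identifiability of mixtures of BOS distributions is a separate question and is not treated here.

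## APPENDIX A. Comparison of neighbouring categories: statements and proofs

In the two propositions, $\eta\in[0,1]$ is fixed. We denote by $G_e$ the function $F_e$ for the target $1$, for which the correct part is always the leftmost one.

**Proposition A.1** *(Target at the first category.) If $x$ and $x+1$ belong to $e$, then*
$$G_e(x)-G_e(x+1)\succeq \eta\pi/m^3 .$$

**Proof** For $x\in e$, the value $G_e(x)$ depends only on the numbers $a$ and $b$ of elements of $e$ to the left and to the right of $x$. Call it $g(a,b)$, and put $n=a+b+1$. Separating the break points $y=x$, $y<x$ and $y>x$ in (2) gives
$$n\,g(a,b)=s(a,b)+\eta\sum_{i=0}^{a-1}g(i,b)+\sum_{j=0}^{b-1}\Big(1+\pi\frac{b-j}{a+j+1}\Big)g(a,j),\tag{5}$$
where $s(0,b)=1+\pi b$, and $s(a,b)=\eta$ for $a\ge1$. This also holds for $g(0,0)=1$. Since $s(a,b)\succeq\eta$, we have $g(a,b)\succeq\eta/n$.

*Adding a category on the left.* We show by induction on $b$ that
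$$g(a+1,b)\preceq g(a,b).\tag{6}$$
Replace $a$ by $a+1$ on the right side of (5), and compare terms in the order $\succeq$. The term $s$ does not increase. The first sum gains the single term $\eta\,g(a,b)$. In the second sum, which is empty if $b=0$, the weights do not increase, and by induction neither do the values of $g$. Thus
$$(n+1)\,g(a+1,b)\preceq n\,g(a,b)+\eta\,g(a,b),$$
and (6) follows because $\eta\le1$.

*Adding a category on the right.* We show by induction on $a$ that
$$g(a,b+1)\succeq\Big(1+\frac{\pi}{n(n+1)}\Big)g(a,b).\tag{7}$$
Replace $b$ by $b+1$ on the right side of (5). The term $s$ does not decrease. By induction, neither does the first sum, which is empty if $a=0$. The weights in the second sum do not decrease, and this sum gains the term $j=b$. Thus
$$(n+1)\,g(a,b+1)\succeq n\,g(a,b)+\Big(1+\frac\pi n\Big)g(a,b),$$
which is (7).

Finally, suppose that $e$ has $a$ elements to the left of $x$ and $b$ elements to the right of $x+1$, so that $n+1=|e|\le m$. By (6) and (7),
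$$G_e(x)-G_e(x+1)=g(a,b+1)-g(a+1,b)\succeq\frac{\pi\,g(a,b)}{n(n+1)}\succeq\frac{\eta\pi}{m^3}.\qquad\square$$

**Proposition A.2** *(Arbitrary target.) Let $H_e=F_e-G_e$. If $\mu\in e$, then $H_e(x)\succeq H_e(x+1)$ for every integer $x\ge\mu$.*

**Proof** Call a function $u$ *descending* if $u(x)\succeq u(x+1)$ for all integers $x\ge\mu$. A combination of descending functions with coefficients $\succeq0$ is descending. If $\mu\in f$, then $G_f$ is descending, by Proposition A.1 and because $G_f$ is $\succeq0$ on $f$ and zero beyond $f$.

We argue by induction on $|e|$, starting from $H_{\{\mu\}}=0$. Let $|e|\ge2$ and $x\ge\mu$, and subtract the recursion (2) for $G_e(x)$ from the one for $F_e(x)$. For a break point $y$, let $f_y$ be the part containing $\mu$.

- A part to the left of $f_y$ does not contain $x$, so it contributes nothing.
- A part $f$ to the right of $f_y$ has weight $\eta$ in both recursions. Also $F_f=G_f$, since the correct part of any subinterval of $f$ is its leftmost part. The two contributions cancel.
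- The part $f_y$ has some weight $w_y$ in the recursion for $F_e$. Its weight $v_y$ in the recursion for $G_e$ is either $w_y$ or $\eta$, so $w_y-v_y\succeq0$.

Consequently, for all $x\ge\mu$,
$$|e|\,H_e(x)=\sum_{y\in e}\Big(w_y\,H_{f_y}(x)+(w_y-v_y)\,G_{f_y}(x)\Big).$$
The coefficients are $\succeq 0$ and do not depend on $x$. Each $G_{f_y}$ is descending, and so is each $H_{f_y}$ by induction. Hence $H_e$ is descending. $\square$

**Proof of the Theorem** Adding the two propositions for $e=\{1,\dots,m\}$ gives $F(x)-F(x+1)\succeq\eta\pi/m^3$ for $\mu\le x<m$. The recursion (2) is unchanged when the categories and the target are reflected by $x\mapsto m+1-x$, so the mirror inequality holds on the left of $\mu$. Summing over consecutive categories, we obtain for every $\eta\in[0,1]$
$$F(x)-F(x')\succeq\frac{\eta\pi}{m^3}\qquad\text{if }\ \mu\le x<x'\le m\ \text{ or }\ 1\le x'<x\le\mu.\tag{8}$$

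*Items 1 and 2.* If $\pi=0$, then (1) gives $\mathrm p_e(x)=1/|e|$ for $x\in e$, by induction on $|e|$. If $\pi=1$, the search never discards $\mu$.

*Item 6.* Evaluating (8) at $\eta=1-\pi$ and using (3) gives
$$\mathrm p(x;\mu,\pi)-\mathrm p(x';\mu,\pi)\ge\pi(1-\pi)/m^4>0.$$

*Item 5.* For $x\neq\mu$, put $\Delta(\pi,\eta)=F(\mu)-F(x)$. By (8), $\Delta$ is strictly increasing in $\pi$ for each fixed $\eta\in(0,1]$. By (4), it is nonincreasing in $\eta$. Hence, for $0\le\pi<\pi'\le1$,
$$\Delta(\pi,1-\pi)<\Delta(\pi',1-\pi)\le\Delta(\pi',1-\pi').$$
By (3), this is item 5.

*Items 3 and 4.* The difference in item 5 vanishes at $\pi=0$ by item 1, so it is positive for $\pi>0$. This is item 3. The sum of these differences over $x\ne\mu$ equals $m\,\mathrm p(\mu;\mu,\pi)-1$, which is therefore strictly increasing. This is item 4.

*Item 7.* By item 3, the common distribution has the unique mode $\mu$. It is thus not uniform, so $\pi'>0$ by item 1. Item 3 then gives $\mu'=\mu$, and item 4 gives $\pi'=\pi$. $\square$

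## References

[1] C. Biernacki and J. Jacques. Model-based clustering of multivariate ordinal data relying on a stochastic binary search algorithm. *Statistics and Computing*, 26(5):929–943, 2016. Numbering refers to the version of June 4, 2015.

[2] J. Jacques and C. Biernacki. Model-based co-clustering for ordinal data. *Computational Statistics and Data Analysis*, 123:101–115, 2018.

[3] D. E. Knuth. *The Art of Computer Programming, Volume 3: Sorting and Searching*. Addison-Wesley, second edition, 1998.

[4] T. Michel, A. Ramlaoui, and T. Rudkiewicz. Clustering multivariate ordinal data. Unpublished project report. Cited from memory; details not verified.

[5] M. Selosse, J. Jacques, and C. Biernacki. ordinalClust: An R package to analyze ordinal data. *The R Journal*, article RJ-2021-011, 2021.
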